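\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Rate-Blind Peer Offloading for Energy-Constrained Edge Computing under Time-Varying Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small-cell base stations (SBSs) with edge servers reduce computation delay by offloading tasks to one another. The formulation of Chen, Zhou and Xu splits the arrival rates so as to minimize an M/M/1 delay formula under individual energy budgets. It presumes that the rates are observed exactly and change slowly. We show that, up to a small factor, neither is needed. We give a task-level rule that observes only queue lengths and energy deficits. With exponential service times and a shared, preemptible LAN, its actual expected delay is at most $4$ times the formula delay of any clairvoyant split, plus $O(1/V)$ for a control parameter $V$. The split must respect the budgets in every slot, or on average when slots are i.i.d. If its delay stays bounded, our rule meets the budgets in the long run. The bounded arrival intensities may change arbitrarily fast, approach capacity and react to the queues. The factor does not depend on the load, the number of SBSs or their speeds. If the LAN is instantaneous the factor is $2$, and against reactive intensities no policy does better, even if it observes them. A guarded version, also rate-blind, keeps these factors and attains factor $1$ when rates are constant over long slots and both load and budgets have slack, at an arbitrarily small additive cost. For general LANs with at most $H$ stations per route and at most $\Delta$ route segments ending at any station, we obtain factor $O(H^2\Delta)$. When each route has at most one link, the best possible factor is $\Theta(\sqrt\Delta)$.
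\end{abstract}

\section{Introduction}
Mobile edge computing places servers at small-cell base stations (SBSs), close to the users. An SBS covers a small area, so its workload is volatile, and its server may be overloaded while a neighbor is idle. Chen, Zhou and Xu \cite{czx} let SBSs exchange tasks over a local area network (LAN), subject to a long-term energy budget for each SBS. Their algorithm, OPEN, observes the arrival rates at the start of each slot and splits them among the servers. It comes within $O(1/V)$ of the best clairvoyant split, with delay measured by the steady-state M/M/1 formula. They leave two problems open: what can be guaranteed when the rates are not precisely known, and what happens when the LAN is more than a single queue.

These problems involve three difficulties. First, the split is sensitive to error. A server that is left a margin of one percent is overloaded by an error of slightly more than one percent. Second, the rates may change faster than they can be estimated and faster than the queues relax. The formula then no longer describes the delay that tasks experience, even if the rates are known. Third, a task reaches its server only after crossing the LAN. The server may sit idle in the meantime, and may be busy with local work when the task arrives.

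In this paper we do not assume that rates can be observed, and we analyze the actual queues. The benchmark remains that of \cite{czx}: the formula delay of a clairvoyant split that respects the budgets in the sense of Section~\ref{sec:problem}. We assume exponential service times, preemptible links, bounded arrival intensities and up-to-date queue lengths. Our results are the following.

1) We give a rule called BPO (Blind Peer Offloading), in which each SBS posts prices computed from two task counters and its energy deficit. On the shared LAN of \cite{czx}, its expected delay is at most $4$ times the benchmark plus $O(1/V)$, over any number of slots. The intensities may vary arbitrarily within the capacity region. No load margin or extra speed is used (Theorem~\ref{thm:main}).

2) When the LAN is instantaneous, the factor is $2$ under arbitrary restrictions on which SBS may serve which. If intensities can react to queue lengths, no policy achieves a smaller factor (Theorem~\ref{thm:two}). In this model, observing the rates does not improve the worst case at all.

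3) A guarded version of BPO keeps these factors on all inputs. It attains factor $1$ when rates are constant over long slots and the load and budgets have slack, which is the regime of \cite{czx}. Both statements carry an arbitrarily small additive term (Theorem~\ref{thm:guard}).

4) On every LAN topology we obtain a factor $O(H^2\Delta)$ that is independent of all arrival and service rates. Here $H$ bounds the route length and $\Delta$ bounds the number of route segments that end at one station. When each route has at most one link, we prove matching bounds of order $\sqrt\Delta$ (Theorems~\ref{thm:general} and~\ref{thm:sqrt}).

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:bpo} presents and analyzes BPO, Section~\ref{sec:general} treats general LANs, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

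\section{Related Work}\label{sec:related}
\begin{table}[htb]
\centering
\caption{Assumptions and delay guarantees}\label{tab:compare}
\begin{tabular}{lccccc}
\hline
 & OPEN \cite{czx} & \cite{he} & \cite{krishnan} & \cite{bui} & BPO, shared LAN\\
\hline
Needs arrival rates & Yes & No & Yes & No & No\\
Analyzes actual queues & No & Yes & Yes & Yes & Yes\\
Delay compared with the best split & Yes & No & Yes & No & Yes\\
Energy budgets & Yes & Yes & No & No & Yes\\
\hline
\end{tabular}
\end{table}

Minimizing the M/M/1 formula over splits of known rates is classical \cite{gallager,tantawi}. OPEN combines it with Neely's virtual queues \cite{neely}. We use the same queues, together with the lookahead comparison of \cite{universal}. Later work on peer offloading maximizes throughput utility under worst-case response time bounds, with or without known rates \cite{he}, or selects peers by bandit learning \cite{yang}.

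The closest dispatching rule is Krishnan's \cite{krishnan}, which applies one step of policy improvement to the optimal split of a known constant rate. When a single stream uses all servers, it ranks them by $(Q_j+1)/\sqrt{\mu_j}$. This is nearly our rule for an instantaneous LAN without budgets. Shenker and Weinrib \cite{shenker} studied heuristics that avoid the arrival rate. More recent results give regret bounds against the best split in a stationary system \cite{choudhury}, asymptotic optimality on large well-connected compatibility graphs \cite{weng}, and network-independent ratios for known stationary rates when speeds can be chosen \cite{khanna}.

Backpressure \cite{tassiulas} needs no rates, but its backlog bounds depend on a load margin and are not relative to the optimal split \cite{bui}. In worst-case scheduling, dispatching by the increase of a potential is a standard method \cite{chadha}, and tree networks are treated in \cite{im}. Those guarantees need faster servers than the benchmark has. From Meyn \cite{meyn} we take the principle that a potential should assign no value to serving an empty queue.

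For time-varying rates, the time average of the M/M/1 formula is known as the pointwise stationary approximation \cite{green}. Rolski \cite{rolski} uses it to bound a single queue with exogenous random intensity. We know of no earlier routing rule that is proved to stay within a load-independent factor of its optimized value under arbitrary intensities. Table~\ref{tab:compare} summarizes the comparison.

\section{System Model}\label{sec:model}
\subsection{Network model}
There is a finite set $\mathcal N$ of SBSs and a finite set $\mathcal E$ of \emph{stations}. The stations are the CPUs $j\in\mathcal N$ and the links of the LAN. A \emph{route} is a possibly empty sequence of distinct links followed by one CPU. A task arriving at SBS $i$ is assigned immediately and irrevocably to a route in a given nonempty set $\mathcal R_i$. Two cases are of special interest.
\begin{itemize}
\item \textbf{Shared LAN}, as in \cite{czx}. There is one link, numbered $0$, with rate $\mu_0=1/\tau$. The routes of SBS $i$ are $(i)$ and $(0,j)$ for $j\ne i$, or any subset of these.
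\item \textbf{Instantaneous LAN}. There are no links, and $\mathcal R_i$ is any set of CPUs.
\end{itemize}
Service times at station $e$ are independent exponential variables of rate $\mu_e$ and are not known in advance. A station serves one task at a time and may preempt it.

The state $x$ lists the number $x_s$ of tasks with each remaining route $s$. We write $\one_s$ for a unit vector, $Q_e$ for the number of tasks at station $e$, and $X=\sum_eQ_e$. The system starts empty.

\subsection{Workload arrival model}
Tasks arrive at SBS $i$ according to a point process with predictable intensity $\phi_i(t)$, where $\sum_i\phi_i(t)\le M$. No two events occur simultaneously. The intensities are otherwise arbitrary, and may depend on the whole past, including the queues. A policy is \emph{rate-blind} if it is given no information about them beyond the arrivals it sees.

\subsection{Energy model}
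Time is divided into slots $I_k=(kL,(k+1)L]$, $k\ge0$. The intensities need not be constant in a slot. Executing a task costs $\kappa$ units of energy, which we charge when the task is dispatched. Let $Y_j^k$ be the number of tasks dispatched to CPU $j$ in slot $k$. Let
\[
b_j^k=(\bar E_j-E_j^{\mathrm{tx},k})/\kappa
\]
be the number of tasks that SBS $j$ can afford in that slot, where $\bar E_j$ is its budget per slot and $E_j^{\mathrm{tx},k}$ is its radio energy. This number is known at the end of the slot and may be negative. We take $M$ large enough that $\sum_j|b_j^k|\le ML$.

\subsection{Problem Formulation}\label{sec:problem}
The horizon $T$ is a multiple of $L$. We measure a policy by
\[
\bar X_T=\frac1T\,\E\int_0^TX(t)\,dt,\qquad
\Xi_T=\frac1T\,\E\Big\|\Big[\sum_{k<T/L}(\bm Y^k-\bm b^k)\Big]^+\Big\|_2 .
\]
The first quantity is the total time that tasks spend in the system, per unit time. The second is the excess energy per unit time, in units of $\kappa$.

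A \emph{split} of $\bm\phi$ is a vector $\beta_{ir}\ge0$, $r\in\mathcal R_i$, such that $\sum_r\beta_{ir}=\phi_i$ and
\[
\rho_e=\omega_e/\mu_e<1\quad\text{for all }e,\qquad\text{where }\omega_e=\sum_i\sum_{r\ni e}\beta_{ir}.
\]
Its formula delay is
\[
D(\bm\beta)=\sum_{e\in\mathcal E}C(\rho_e),\qquad C(\rho)=\frac{\rho}{1-\rho}.
\]
On the shared LAN this is the system delay cost of \cite{czx}, without the uplink term, which no decision affects.

The benchmark chooses a split $\bm\beta(t)$ of the realized intensities $\bm\phi(t)$ at each time, possibly using the future. Its cost is $\bar D_T(\bm\beta)=T^{-1}\E\int_0^TD(\bm\beta(t))\,dt$. Thus the intensities must lie in the capacity region, but they may come arbitrarily close to its boundary. We call $\bm\beta$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\E\Big[\int_{I_k}\omega_j(t)\,dt-b_j^k\ \Big|\ \mathcal H_k\Big]\le0\qquad\text{for all }j\in\mathcal N\text{ and all }k,
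\end{equation}
where $\mathcal H_k$ is everything observed before slot $k$. This covers two cases.
\begin{enumerate}
\item On arbitrary inputs, every clairvoyant split that meets the budgets in each slot is admissible. The slots may be long windows.
\item Suppose that the rates are constant in each slot and that the slot data $(\bm\phi^k,\bm b^k)$ are i.i.d.\ and independent of the past. Take any clairvoyant split that meets the budgets in expectation over the whole horizon, as in problem \textbf{P1} of \cite{czx}. Condition its value on the data of the current slot and average the resulting functions over time. This gives a stationary rule, which is admissible by linearity and has no larger cost by convexity. Our bounds therefore hold against the optimum of \textbf{P1}.
\end{enumerate}
Problem \textbf{P1} also caps delay and energy in each slot. Such caps cannot hold surely for Poisson arrivals, and we do not impose them on our policies.

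Our goal is a rate-blind policy with $\Xi_T\to0$ and with $\bar X_T$ at most a constant multiple of $\bar D_T(\bm\beta)$, up to a small additive term.

\section{Rate-Blind SBS Peer Offloading}\label{sec:bpo}
\subsection{Price-based online algorithm}
As in OPEN, each SBS keeps an energy deficit queue, which sets an energy price for slot $k$:
\begin{equation}\label{eq:queue}
q_j(0)=0,\qquad q_j(k+1)=[q_j(k)+Y_j^k-b_j^k]^+,\qquad p_j=\frac{q_j(k)}{VL}.
\end{equation}
Here $V>0$ is a control parameter. We write $p_r$ for the price of the CPU on route $r$, and $\bm p\cdot\bm\omega=\sum_{j\in\mathcal N}p_j\omega_j$.

BPO is greedy with respect to a potential $\Phi(x)$. An arriving task takes a route that minimizes $\Phi(x+\one_r)-\Phi(x)+p_r$. Each nonempty station serves a task whose completion there decreases $\Phi$ the most. Ties are broken arbitrarily.

On an instantaneous LAN, our potential sends each task to an allowed CPU that minimizes
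\begin{equation}\label{eq:onehop}
\frac{(Q_j+2)^2}{2\mu_j}+p_j .
\end{equation}
A stationary M/M/1 queue satisfies $\E[(Q+1)(Q+2)/(2\mu)]=\mu/(\mu-\omega)^2$. So \eqref{eq:onehop} is close to a one-sample estimate of the marginal computation cost that OPEN computes from the rates.

On the shared LAN, let $a_j$ be the number of tasks at the link that are bound for CPU $j$, and put
\[
y_j=a_j+Q_j,\qquad d_j=a_j-Q_j,\qquad \alpha(y)=\frac{(y+4)^2}{8},\qquad \chi(d)=\frac{d^+(d^++6)}{8}.
\]
The resulting rule is Algorithm~\ref{alg:bpo}. The term $\alpha$ charges for all work committed to a CPU. The term $\chi$ is active when most of that work is still at the link, so that the CPU risks idling. In that case the rule favors local tasks at this CPU and gives it priority on the link.

\begin{algorithm}[htb]
\caption{BPO on the shared LAN}\label{alg:bpo}
When a task arrives at SBS $i$, assign it to the cheapest allowed route, where
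\[
(i)\text{ costs }\frac{\alpha(y_i)-\chi(d_i-1)}{\mu_i}+p_i,\qquad
(0,j)\text{ costs }\tau(Q_0+2)^2+\frac{\alpha(y_j)+\chi(d_j)}{\mu_j}+p_j
\]

Among the CPUs $j$ with $a_j\ge1$, the link serves one that maximizes $[\chi(d_j-1)+\chi(d_j-2)]/\mu_j$\;
Each CPU serves its tasks in order of arrival\;
At the end of each slot, update the energy prices by \eqref{eq:queue}\;
\end{algorithm}

\subsection{Performance Analysis of BPO}
We reduce the analysis, on any network, to an inequality that involves no arrival or service rates.

A \emph{segment} is a nonempty consecutive part of a route. The segments that end at station $f$ form a tree $\mathcal T_f$ with root $(f)$. The parent $v'$ of a segment $v$ is obtained by deleting its first station. Let $z_v$ be the number of tasks whose remaining route begins with $v$, and let $z^f=(z_v)_{v\in\mathcal T_f}$. Every task that still needs $f$ is counted at one node of $\mathcal T_f$. Each service moves it to the parent, or out of the tree if it is at the root. We use potentials of the form
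\[
\Phi(x)=\sum_{f\in\mathcal E}U_f(z^f)/\mu_f .
\]
For $v\in\mathcal T_f$ define the gain
\[
\gamma_v=U_f(z^f)-U_f(z^f-\one_v+\one_{v'})\ \text{ if }z_v\ge1,\qquad\gamma_v=0\ \text{ if }z_v=0,
\]
with $\one_{v'}=0$ when $v$ is the root. Let $\pi(u)$ be the path from $u$ to the root, both included. Put
\begin{equation}\label{eq:PG}
G_f=\gamma_{(f)},\qquad
P_f=G_f+\max_{u\in\mathcal T_f}\Big[U_f(z^f+\one_u)-U_f(z^f)-\sum_{v\in\pi(u)}\gamma_v\Big].
\end{equation}

\begin{definition}
The functions $U_f\ge0$ form an \emph{$R$-certificate}, where $R\ge1$, if they vanish at $0$, grow at most cubically, have nonnegative gains, and satisfy
\begin{equation}\label{eq:cert}
X+\sum_e(\rho_eP_e-G_e)\le R\sum_eC(\rho_e)
\end{equation}
for every state and every $\bm\rho\in[0,1)^{\mathcal E}$.
\end{definition}

Let $W_e$ be the largest decrease of $\Phi$ obtainable by completing one task at $e$, with $W_e=0$ if $e$ is empty. Under BPO, the sum of $\Phi$ and the energy prices paid has drift
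\[
\mathcal D=\sum_i\phi_i\min_{r\in\mathcal R_i}\big[\Phi(x+\one_r)-\Phi(x)+p_r\big]-\sum_e\mu_eW_e .
\]

\begin{lemma}\label{lem:drift}
Given an $R$-certificate, $X+\mathcal D\le R\,D(\bm\beta)+\bm p\cdot\bm\omega$ holds in every state, for every $\bm\phi$ and every split $\bm\beta$ of $\bm\phi$.
\end{lemma}
\begin{proof}
For a suffix $s=(e_1,\dots,e_h)$ of a route, let $w(s)=\sum_{l=1}^h\gamma_{(e_1,\dots,e_l)}/\mu_{e_l}$. If $x_s\ge1$, this is the decrease of $\Phi$ when such a task completes at $e_1$. Since gains are nonnegative, $W_e\ge G_e/\mu_e$.

We claim that $w(s)\le W_{e_1}$ even when $x_s=0$. If $e_1$ is empty, then $w(s)=0$. Otherwise let $v$ be the longest prefix of $s$ with $z_v\ge1$. Some task has a remaining route $\tilde s$ that begins with $v$. The terms of $w(s)$ and $w(\tilde s)$ agree up to $v$. The later terms are zero in $w(s)$ and nonnegative in $w(\tilde s)$. Hence $w(s)\le w(\tilde s)\le W_{e_1}$.

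Now apply \eqref{eq:PG} at each station of a route $r$, and group the gains by the first station of their segment. This gives
\[
\Phi(x+\one_r)-\Phi(x)\le\sum_{e\in r}\frac{P_e-G_e}{\mu_e}+\sum_{s\text{ suffix of }r}w(s)
\le\sum_{e\in r}\Big[\frac{P_e-G_e}{\mu_e}+W_e\Big].
\]
A minimum over routes is at most the average with weights $\beta_{ir}$. Therefore
\[
\mathcal D-\bm p\cdot\bm\omega\le\sum_e\big[\rho_e(P_e-G_e)-(1-\rho_e)\mu_eW_e\big]\le\sum_e(\rho_eP_e-G_e),
\]
and \eqref{eq:cert} completes the proof.
\end{proof}

The potential in Lemma~\ref{lem:drift} does not depend on $\bm\phi$ or $\bm\beta$. This is why changes in the workload cost nothing in the analysis.

\begin{lemma}\label{lem:cert}
Rule \eqref{eq:onehop} is BPO for a $2$-certificate on the instantaneous LAN. Algorithm~\ref{alg:bpo} is BPO for a $4$-certificate on the shared LAN.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cert}.
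\end{proof}

\begin{theorem}\label{thm:main}
Let BPO use an $R$-certificate. In particular, one may take $R=4$ on the shared LAN and $R=2$ on the instantaneous LAN. For every horizon $T$ and every admissible $\bm\beta$,
\begin{equation}\label{eq:main}
\bar X_T\le R\,\bar D_T(\bm\beta)+\frac BV,\qquad
\Xi_T\le\sqrt{\frac{2L\,\big(RV\bar D_T(\bm\beta)+B\big)}{T}},
\end{equation}
where $B=2M^2+M/(2L)$. If there are no budgets and all energy prices are set to zero, then $\bar X_T\le R\,\bar D_T(\bm\beta)$ for every split.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

If $\bar D_T$ stays bounded, all budgets are met in the long run, even when they have no slack. For identical CPUs without budgets, rule \eqref{eq:onehop} is join-the-shortest-queue. That policy is therefore within a factor $2$ of the best split on every compatibility graph.

The form of the price matters when speeds differ. Take one CPU of rate $1$, another $m$ CPUs of rate $1/m$, and a stream of rate $1$ that may use all of them. Dispatching by expected delay $(Q_j+1)/\mu_j$ sends every task to the fast CPU while it holds fewer than $m-1$ tasks, so the mean backlog is $\Omega(m)$. A split that spreads a rate $m^{-1/2}$ over the slow CPUs has $D=O(\sqrt m)$.

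The next theorem shows that the factor $2$ cannot be improved.

\begin{theorem}\label{thm:two}
Let $0\le R<2$ and $c>0$. There is an instance with one SBS, bounded $D$ and an intensity that depends on the queue length, on which every policy, rate-blind or not, satisfies $\liminf_T(\bar X_T-R\bar D_T)>c$.
\end{theorem}
\begin{proof}
Let $\mu=1$. When $Q=n$, let the intensity be $(n+1)/(n+3)$ for $n<n_0$, and $0$ for $n=n_0$. Then $D\le(Q+1)/2$, so $\bar X_T-R\bar D_T\ge(1-R/2)\bar X_T-1$.

Let $(\xi_n)$ be any limit point of the expected fractions of time spent in the states $0,\dots,n_0$. Upcrossings and downcrossings of a level differ by at most one. Hence $\xi_n(n+1)/(n+3)\le\xi_{n+1}$ for $n<n_0$, which says that $(n+1)(n+2)\xi_n$ is nondecreasing. Thus $\xi$ stochastically dominates the law proportional to $1/((n+1)(n+2))$ on $\{0,\dots,n_0\}$. The mean of that law tends to infinity with $n_0$.
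\end{proof}

\subsection{Recovering factor one for slowly varying workloads}
When the rates stay constant for a long time, it is better to estimate them and follow the optimal split. The policy does not know whether it is in that regime. As in algorithms that hedge unreliable predictions \cite{mahdian}, we follow the estimate only while an observable test justifies it.

Given an estimate $\hat{\bm\phi}$, let $\hat{\bm\beta}$ minimize $D+\bm p\cdot\bm\omega$ over its splits. This is the per-slot problem of OPEN. With $\hat\rho_e$ the resulting loads, define
\[
g_i=\min_{r\in\mathcal R_i}\Big[p_r+\sum_{e\in r}\frac1{\mu_e(1-\hat\rho_e)^2}\Big],\qquad \Pi=\sum_eC(\hat\rho_e)^2 .
\]
Starting at a time $\sigma_1$, we keep the account
\[
Z(t)=\Phi(x(t))-\Phi(x(\sigma_1))+\int_{\sigma_1}^t(X+\Pi)\,du+\sum(p_r-g_i).
\]
The sum runs over the tasks that arrive in $(\sigma_1,t]$, where $i$ is the SBS and $r$ is the route of the task. The largest possible upward jump of $Z$ in state $x$ is
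\[
J(x)=\max_{i,\ r\in\mathcal R_i}[\Phi(x+\one_r)-\Phi(x)+p_r-g_i]^+ .
\]
Algorithm~\ref{alg:guard} has two further parameters, $K$ and $\eta>0$. Each phase stops at the end of the slot at the latest.

\begin{algorithm}[htb]
\caption{BPO-Guarded, slot $k$}\label{alg:guard}
\emph{Phase 1.} Run BPO until the first time $\sigma_1\ge kL+\sqrt L$ with $X\le K$. Let $\hat\phi_i=(1+n_i)/\sqrt L$, where $n_i$ counts the arrivals at SBS $i$ in the first $\sqrt L$ time units\;
\emph{Phase 2} (skipped if $\hat{\bm\phi}$ has no split). Give each task of SBS $i$ route $r$ with probability $\hat\beta_{ir}/\hat\phi_i$, and serve all stations in order of arrival. Stop at the first time $\sigma_2$ with $Z+J\ge\eta L$\;
\emph{Phase 3.} Run BPO for the rest of the slot. At the end of the slot, apply \eqref{eq:queue}\;
\end{algorithm}

\begin{theorem}\label{thm:guard}
Let BPO-Guarded use an $R$-certificate, and let $L,V\ge1$.

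(a) For every workload and every admissible $\bm\beta$, the bounds \eqref{eq:main} hold with $B+\eta V$ in place of $B$.

(b) Fix $D_{\max},\epsilon>0$. There are $K$ and $L_0$, depending only on the network, $M$, $D_{\max}$, $\epsilon$ and $\eta$, such that the following holds for $L\ge L_0$. Suppose that the intensities are constant in each slot, and that some split $\bm\beta^\circ$ with $D(\bm\beta^\circ(t))\le D_{\max}$ satisfies \eqref{eq:adm} with right side $-\epsilon L$. Then
\[
\bar X_T\le\bar D_T(\bm\beta)+B/V+2\eta
\]
for every $T$ and every admissible $\bm\beta$ with $D(\bm\beta(t))\le D_{\max}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:guard}.
\end{proof}

Long slots, bounded delay cost and an energy surplus are also assumed in \cite{czx}. Part (b) thus recovers the delay guarantee of OPEN, up to $2\eta$, for the actual queues and without observing rates. Part (a) applies to the same policy when those assumptions fail.

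\section{Peer Offloading over General LANs}\label{sec:general}
We now allow any links and routes. Let $H$ be the largest number of stations on a route, and let $\Delta=\max_f|\mathcal T_f|$. The shared LAN has $H,\Delta\le2$ for any number of SBSs. In a tree-shaped LAN, $\Delta-1$ is the largest number of links upstream of one station.

\subsection{A certificate for every network}
We need a function on each tree whose gain at the root is quadratic in the root queue, while $P-G$ is only linear in the number of tasks. The difficulty is that an empty node yields no gain.

\begin{lemma}\label{lem:tree}
Let $\mathcal T$ be a rooted tree with at most $\Delta$ nodes and at most $H$ nodes on each path to the root. For $z\in\mathbb Z_+^{\mathcal T}$, let $Q$ be the entry at the root and $A$ the sum of the other entries. There is a function $U\ge0$ with $U(0)=0$, at most cubic growth and nonnegative gains, such that
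\[
G\ge(Q-1)^2\ \text{ if }Q\ge1,\qquad P-G\le4Q+72H\Delta A+2\cdot1_{\{Q=0\}} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

\begin{theorem}\label{thm:general}
Every network has an $R$-certificate with $R=305H^2\Delta$. If $H\le2$, it has one with $R=25\sqrt\Delta$. Hence Theorems~\ref{thm:main} and~\ref{thm:guard} hold with these factors for all service rates.
\end{theorem}
\begin{proof}
Fix $\lambda,w>0$ and put $\zeta=(\lambda+4w)^2/(2w)$, so that $\zeta\ge8w$. At station $f$ use $U_f=wU+(w+\zeta)(Q_f+A_f)$, with $U$ from Lemma~\ref{lem:tree}. Its gains are nonnegative, and
\[
P_f=wP+w+\zeta,\qquad G_f=wG+(w+\zeta)1_{\{Q_f\ge1\}}.
\]
We claim that for all $\rho\in[0,1)$,
\begin{equation}\label{eq:station}
\lambda Q_f+\rho P_f-G_f\le2\zeta\,C(\rho)+72wH\Delta A_f .
\end{equation}
If $Q_f=0$, the left side is at most $\rho(3w+\zeta)+72wH\Delta A_f$, which suffices. If $Q_f\ge1$, then $G_f\ge wQ_f^2/2+\zeta$, because $(Q-1)^2+1\ge Q^2/2$. Write $\rho P_f-G_f=\rho(P_f-G_f)-(1-\rho)G_f$. Apart from the term in $A_f$, the left side of \eqref{eq:station} is then at most
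\[
(\lambda+4w)Q_f-(1-\rho)\Big(\frac{wQ_f^2}2+\zeta\Big)\le\frac{\zeta}{1-\rho}-\zeta(1-\rho)\le2\zeta\,C(\rho).
\]
This proves the claim.

For a general network take $\lambda=2$ and $w=1/(72H^2\Delta)$. Since $\sum_fA_f\le HX$, summing \eqref{eq:station} gives \eqref{eq:cert} with $R=2\zeta\le305H^2\Delta$.

If $H\le2$, use \eqref{eq:station} only at the CPUs, with $\lambda=1$ and $w=1/(16\sqrt\Delta)$. Then $2\zeta\le25\sqrt\Delta$, and the terms in $A_f$ add up to at most $9\sqrt\Delta$ times the number of tasks at links. Links have one-node trees. At each link use $\lambda'=1+9\sqrt\Delta$ times the function $U^\circ$ of Appendix~\ref{app:cert}. By \eqref{eq:single},
\[
\lambda'Q_e+\rho P_e-G_e\le2\lambda'C(\rho)\le20\sqrt\Delta\,C(\rho).
\]
Summing over all stations gives \eqref{eq:cert}.
\end{proof}

\subsection{The factor must depend on the topology}
The next bound needs no reaction to the queues, and it holds for policies that know all intensities in advance.

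\begin{theorem}\label{thm:sqrt}
For every integer $\Delta\ge5$ there is a network with $H=2$ and this value of $\Delta$, and there are deterministic periodic intensities, such that every policy has $\liminf_T\bar X_T/\bar D_T\ge\sqrt{\Delta-1}/26$.
\end{theorem}
\begin{proof}
Let $m=\Delta-1$ and $s=\sqrt m\ge2$. A hub SBS has a CPU of rate $2$ and serves its own tasks locally. Each of $m$ other SBSs has one route, consisting of a private link of rate $2/m$ and the hub's CPU. The split is therefore unique. Each period has two parts.

The first part has length $m$. The outer SBSs have intensity $1/m$ and the hub has intensity $0$, so $D=m+1$. A task that arrived $u$ time units ago is still at its link with probability at least $e^{-2u/m}$. At the end of this part, $\E X\ge\int_0^me^{-2u/m}du\ge0.4m$.

The second part has length $0.4s^3$. Only the hub receives tasks, with intensity $2-1/s$, so $D\le2s$. Tasks leave the system at rate at most $2$. Hence $\E X\ge0.4s^2-t/s$ at time $t$ into this part.

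Over a period, $\E\int X\ge0.08s^5$, while $\int D\le s^2(s^2+1)+0.8s^4\le2.05s^4$. The ratio is at least $s/26$.
\end{proof}

For $H=2$ the best factor is therefore of order $\sqrt\Delta$. With many slow links, tasks that are already in transit can interfere for a long time with a later local workload, and the formula omits this cost. On a single shared link, Theorem~\ref{thm:main} shows that scheduling keeps the cost within a constant factor.

\section{Conclusion}\label{sec:conclusion}
With exponential service times, peer offloading on a shared LAN needs neither observed arrival rates nor a separation of time scales to stay within a factor $4$ of the clairvoyant split. The factor is $2$ on an instantaneous LAN, and a guarded version attains factor $1$ on slowly varying workloads with slack. Several questions remain. The best factor on the shared LAN lies between $2$ and $4$. The lower bound $2$ uses reactive intensities, so smaller factors may be possible for exogenous ones. For $H\ge3$ our bounds do not match. Finally, we compared with splits, as \cite{czx} does, and not with the best queue-aware policy, and we assumed that SBSs follow the protocol.

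\appendices
\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
For $P\ge0$ and $\rho\in[0,1)$,
\begin{equation}\label{eq:fenchel}
\rho P-R\,C(\rho)\le\big([\sqrt P-\sqrt R]^+\big)^2 .
\end{equation}
Indeed, the left side is nonpositive if $P\le R$. In general it equals $P+R-(1-\rho)P-R/(1-\rho)$, which is at most $P+R-2\sqrt{PR}$.

\emph{Instantaneous LAN.} Every tree is a single node. Let $U^\circ(Q)=\frac12\sum_{l=0}^{Q-1}(l+2)^2$, which yields rule \eqref{eq:onehop}. Then $P=(Q+2)^2/2$, and $G=(Q+1)^2/2$ for $Q\ge1$. For $R=2$ the right side of \eqref{eq:fenchel} is $Q^2/2$. Since $Q+Q^2/2\le G$ for all $Q\ge0$,
\begin{equation}\label{eq:single}
Q+\rho P-G\le2C(\rho).
\end{equation}
Summing over the CPUs gives \eqref{eq:cert}.

\emph{Shared LAN.} At the link use $U_0=2U^\circ$. By \eqref{eq:single},
\begin{equation}\label{eq:link}
\rho_0P_0-G_0\le4C(\rho_0)-2Q_0 .
\end{equation}
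At a CPU, dropping its index, use
\[
U(a,Q)=\sum_{l=0}^{y-1}\alpha(l)+\sum_{l=0}^{d-1}\chi(l),\qquad y=a+Q,\quad d=a-Q,
\]
where empty sums are zero. A local arrival adds $\alpha(y)-\chi(d-1)$, and a remote arrival adds $\alpha(y)+\chi(d)$. The gain at the link node is $\chi(d-1)+\chi(d-2)\ge0$. This expression is also correct when $a=0$, since it then vanishes. These increments yield Algorithm~\ref{alg:bpo}. For $Q\ge1$ the gain at the root is $G=\alpha(y-1)-\chi(d)$, which is nonnegative because $d\le y$. As $\chi$ is nondecreasing, the remote arrival attains the maximum in \eqref{eq:PG}:
\[
P=\alpha(y)+\chi(d)-\chi(d-1)-\chi(d-2),\qquad
8P=(y+4)^2+\begin{cases}0,&d\le0,\\ 7,&d=1,\\ 13-d^2,&d\ge2.\end{cases}
\]
If no remote route ends at this CPU, then $d\le0$ and the same formula holds. We claim that
\begin{equation}\label{eq:cpu}
\big([\sqrt P-2]^+\big)^2-G\le d .
\end{equation}
If $Q=0$, then $G=0$ and $y=d=a$. The value of $P$ is $2$ for $a=0$, is $4$ for $a=1$, and is $a+29/8$ for $a\ge2$. So $P\le a+4\le(\sqrt a+2)^2$, and \eqref{eq:cpu} holds.

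If $Q\ge1$, it suffices to show $P-G-d+4\le4\sqrt P$. There are two cases.
\begin{itemize}
\item \emph{Case I}: $d\le0$. Here $P-G=(2y+7)/8$ and $-d\le y$. Hence
\[
P-G-d+4\le\tfrac54y+\tfrac{39}8\le\sqrt2\,(y+4)=4\sqrt P .
\]
\item \emph{Case II}: $d\ge1$. Here $8(P-G)\le2y+6d+20$, with equality for $d\ge2$. Since $y-d=2Q$, we get $P-G-d+4\le(Q+13)/2$. Also
\[
8P\ge(y+4)^2-d^2=(2a+4)(2Q+4)\ge(2Q+4)^2 .
\]
Thus $4\sqrt P\ge\sqrt2\,(2Q+4)\ge(Q+13)/2$ for $Q\ge1$.
\end{itemize}
By \eqref{eq:fenchel} and \eqref{eq:cpu}, every CPU satisfies $\rho_jP_j-G_j\le4C(\rho_j)+a_j-Q_j$. Add these inequalities to \eqref{eq:link} and use $\sum_ja_j=Q_0$. The result is \eqref{eq:cert} with $R=4$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For stopping times $\sigma\le\sigma'$ in $[kL,(k+1)L]$, let
\[
\Gamma(\sigma,\sigma')=\Phi(x(\sigma'))-\Phi(x(\sigma))+\int_\sigma^{\sigma'}X\,dt+\sum p_r ,
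\]
where the sum runs over the tasks dispatched in $(\sigma,\sigma']$. The number of arrivals by time $t$ is stochastically dominated by a Poisson variable of mean $Mt$. So the potential and the prices have all moments, and jumps may be replaced by their intensities in expectation. If BPO runs on $(\sigma,\sigma']$, Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:interval}
\E\,\Gamma(\sigma,\sigma')=\E\int_\sigma^{\sigma'}(X+\mathcal D)\,dt\le\E\int_\sigma^{\sigma'}\big(R\,D(\bm\beta)+\bm p\cdot\bm\omega\big)dt .
\end{equation}
The lemma is applied pointwise, so $\bm\beta$ may depend on the future. With zero prices, summing over slots proves the last claim of the theorem, since $\Phi\ge0$ and $\Phi(0)=0$.

We treat the budgets in a form that Appendix~\ref{app:guard} also uses. Suppose that in every slot
\begin{equation}\label{eq:slot}
\E\,\Gamma(kL,(k+1)L)\le\E\int_{I_k}\big(R(t)D(\bm\beta)+\bm p\cdot\bm\omega\big)dt+\eta L .
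\end{equation}
For BPO this holds with $R(t)=R$ and $\eta=0$. By \eqref{eq:queue},
\[
\frac{\|\bm q(k+1)\|_2^2-\|\bm q(k)\|_2^2}{2VL}\le\bm p\cdot(\bm Y^k-\bm b^k)+\frac{\|\bm Y^k-\bm b^k\|_2^2}{2VL}.
\]
Moreover $\E\|\bm Y^k-\bm b^k\|_2^2\le\E(\sum_jY_j^k+ML)^2\le4M^2L^2+ML=2L^2B$. The prices paid in the slot total $\bm p\cdot\bm Y^k$. Adding \eqref{eq:slot} and summing over slots therefore yields
\begin{align}\label{eq:master}
\bar X_T+\frac{\E\|\bm q(T/L)\|_2^2}{2VLT}\le{}&\frac1T\,\E\int_0^TR(t)D(\bm\beta)\,dt+\frac BV+\eta\nonumber\\
&+\frac1T\sum_{k<T/L}\E\Big[\bm p(k)\cdot\Big(\int_{I_k}\bm\omega\,dt-\bm b^k\Big)\Big].
\end{align}
The price vector $\bm p(k)$ of slot $k$ is nonnegative and $\mathcal H_k$-measurable. So the last sum is nonpositive for admissible $\bm\beta$, which proves the delay bound. The energy bound follows from $[\sum_k(\bm Y^k-\bm b^k)]^+\le\bm q(T/L)$ and Jensen's inequality. \hfill$\square$

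\section{Proof of Theorem~\ref{thm:guard}}\label{app:guard}
\emph{Part (a).} Services do not increase $\Phi$, so an upward jump of $Z$ from state $x$ is at most $J(x)$. Since $Z(\sigma_1)=0$ and $Z+J<\eta L$ before $\sigma_2$, we have $Z(\sigma_2)\le\eta L$. Condition on the history at $\sigma_1$ and replace arrivals by their intensities. In conditional expectation, $\Gamma(\sigma_1,\sigma_2)$ is then at most
\[
\eta L+\int_{\sigma_1}^{\sigma_2}\Big(\sum_ig_i\phi_i(t)-\Pi\Big)dt .
\]
The tangent to $C$ at $\hat\rho_e$ gives $C(\rho)\ge\rho/(1-\hat\rho_e)^2-C(\hat\rho_e)^2$. Hence every split of the true intensities satisfies
\[
D(\bm\beta)+\bm p\cdot\bm\omega\ge\sum_ig_i\phi_i-\Pi ,
\]
whatever the estimate is. Together with \eqref{eq:interval} for Phases 1 and 3, this proves \eqref{eq:slot} with $R(t)=1$ during Phase 2 and $R(t)=R$ otherwise. Part (a) follows from \eqref{eq:master}.

For part (b) we need a uniform law of large numbers. We use Kelly's theorem \cite[Ch.~3]{kelly}. It states that with independent Poisson arrivals to fixed routes, exponential first-come-first-served stations and all $\rho_e<1$, the network is positive recurrent and its stationary queue lengths are independent with $\Pr(Q_e=n)=(1-\rho_e)\rho_e^n$.

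\begin{lemma}\label{lem:lln}
Let the route rates $\bm\beta$ of such a network range over a compact set on which all $\rho_e<1$, and let it start with at most $K$ tasks. As $L\to\infty$,
\[
\frac1L\sup_{t\le L}\Big|\int_0^tX\,du-tD(\bm\beta)\Big|\to0,\qquad\frac1L\sup_{t\le L}X(t)^3\to0
\]
in probability, uniformly in $\bm\beta$ and the initial state.
\end{lemma}
\begin{proof}
Cut the path at the integer times at which the network is empty. This gives an almost surely finite initial piece, followed by i.i.d.\ cycles. For a polynomial $\psi$, the integral of $\psi(X)$ over a cycle has mean $\E_{\rm stat}\psi(X)/\prod_e(1-\rho_e)$, which is continuous in $\bm\beta$.

The law of the path on a bounded interval is continuous in $\bm\beta$ in total variation. So are the laws of the initial piece and of a cycle, since both are almost surely finite. By compactness, the initial piece is negligible uniformly. Nonnegative variables whose laws and means are continuous on a compact set are uniformly integrable. Hence the weak law holds uniformly for the cycle lengths and for the cycle integrals of $X$. As $\int_0^tX\,du$ is monotone in $t$, the first claim follows.

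The maximum of $X^4$ over a cycle is at most the sum of $(X(t-)+1)^4$ over its arrival times. This sum has uniformly bounded mean. At most $L+1$ cycles meet $[0,L]$, so by Markov's inequality the probability that $X^3>\delta L$ in one of them is $O(L^{-1/3})$ for each $\delta>0$.
\end{proof}

\emph{Part (b).} By \eqref{eq:master}, it suffices to make the expected fraction of time outside Phase 2 at most $\eta/(RD_{\max})$. Applying \eqref{eq:master} to $\bm\beta^\circ$ gives
\[
\bar X_T+\frac{\epsilon L}{T}\sum_{k<T/L}\E\|\bm p(k)\|_1\le C_0,\qquad C_0=RD_{\max}+2M^2+M+\eta .
\]
By Markov's inequality, Phase 1 takes an expected fraction at most $L^{-1/2}+C_0/K$ of the time. The slots with $\|\bm p\|_1>K$ form an expected fraction at most $C_0/(\epsilon K)$. Fix $K$ so that $C_0(1+1/\epsilon)/K\le\eta/(2RD_{\max})$. It remains to show that, in a slot with $\|\bm p\|_1\le K$, the probability that Phase 2 is skipped or stopped by the test tends to zero uniformly as $L\to\infty$.

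Let $\bm\phi$ be the rate vector of the slot. For any $\delta>0$, Chebyshev's inequality gives $\|\hat{\bm\phi}-\bm\phi\|_1\le\delta$ with probability tending to one uniformly. The vector $\bm\phi$ has a split with $D\le D_{\max}$. For small $\delta\le1$, the vector $\hat{\bm\phi}$ then has a split with $D\le D_{\max}+1$, and so
\[
D(\hat{\bm\beta})\le D_{\max}+1+K(M+1).
\]
Thus the loads $\hat\rho_e$ are uniformly bounded away from $1$, and $g_i$ and $\Pi$ are uniformly bounded.

Given the history at $\sigma_1$, Phase 2 is a Kelly network with route rates $\tilde\beta_{ir}=\phi_i\hat\beta_{ir}/\hat\phi_i$. These satisfy $\|\tilde{\bm\beta}-\hat{\bm\beta}\|_1\le\delta$. The mean slope of $Z$ is
\[
D(\tilde{\bm\beta})+\Pi+\sum_{i,r}\tilde\beta_{ir}(p_r-g_i).
\]
This vanishes at $\tilde{\bm\beta}=\hat{\bm\beta}$. Indeed, the optimal split uses only routes that attain $g_i$, and $C(\rho)+C(\rho)^2=\rho/(1-\rho)^2$. For a small fixed $\delta$, the slope is therefore at most $\eta/2$, and $\tilde{\bm\beta}$ lies in a fixed compact set on which all loads are below $1$. Both $\Phi$ and $J$ are $O((1+X)^3)$. By Lemma~\ref{lem:lln} and the law of large numbers for Poisson arrivals, $Z+J<\eta L$ throughout the slot with probability tending to one uniformly. \hfill$\square$

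\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
Let $m=|\mathcal T|$ and $n=Q+A$. Call $S\subseteq\mathcal T$ \emph{closed} if it contains all children of each of its nodes. Unions and intersections of closed sets are closed, and the only closed set containing the root is $\mathcal T$. Put $\nu(\emptyset)=0$ and $\nu(S)=(m+|S|)/(2m)$ otherwise. The function $\nu$ is submodular, and it grows by at least $1/(2m)$ under strict inclusion. For $\theta\ge0$ define
\[
h_\theta(S)=\sum_{v\in S}z_v-\theta\nu(S),\qquad F_\theta(z)=\max_{S\text{ closed}}h_\theta(S),\qquad U(z)=2\int_0^\infty\theta F_\theta(z)\,d\theta .
\]
Since $0\le F_\theta\le[n-\theta/2]^+$, we have $0\le U\le4n^3/3$. In particular $P\le4/3$ when $n=0$, which settles that case.

\emph{Step 1: the gains.} Moving a task to the parent of its node, or out of the root, increases no $h_\theta(S)$. So all gains are nonnegative, for each $F_\theta$ separately. If $0\le\theta\le Q-1$, then $\mathcal T$ is a maximizer both before and after a task leaves the root, and $F_\theta$ falls by $1$. Hence $G\ge(Q-1)^2$ for $Q\ge1$.

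\emph{Step 2: the case $A<Q$.} Whenever $A\le Q$, every closed $S\ne\emptyset,\mathcal T$ has $h_\theta(S)\le A-\theta/2\le(n-\theta)/2$. Then $F_\theta=[n-\theta]^+$ and $U=n^3/3$. If $A<Q$, this formula also holds after one arrival at any node and after one departure from the root. Therefore
\[
P-G\le\frac{(n+1)^3-2n^3+(n-1)^3}{3}=2n\le4Q .
\]

\emph{Step 3: an exchange inequality.} This is a quantitative form of the argument of Topkis \cite{topkis}. Let $\delta_\theta(S)=F_\theta(z)-h_\theta(S)$. Take $0\le\theta_1<\theta_2$ and closed sets with $S_2\not\subseteq S_1$. By submodularity,
\begin{align}\label{eq:exchange}
\delta_{\theta_1}(S_1)+\delta_{\theta_2}(S_2)
&\ge h_{\theta_1}(S_1\cup S_2)-h_{\theta_1}(S_1)+h_{\theta_2}(S_1\cap S_2)-h_{\theta_2}(S_2)\nonumber\\
&=\theta_2[\nu(S_2)-\nu(S_1\cap S_2)]-\theta_1[\nu(S_1\cup S_2)-\nu(S_1)]
\ge\frac{\theta_2-\theta_1}{2m}.
\end{align}
Choose a maximizer $S_\theta$ for each $\theta$. By \eqref{eq:exchange}, these sets are nested and shrink as $\theta$ grows.

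\emph{Step 4: the case $A\ge\max(Q,1)$.} Fix a node $u$, and let $\pi(u)=(v_1,v_2,\dots)$ with $v_1=u$. A closed set $S$ meets this path in an initial part $\{v_1,\dots,v_{\ell(S)}\}$, where $0\le\ell(S)\le H$. The function $\theta\mapsto\ell(S_\theta)$ is nonincreasing, so it has at most $H$ jumps. Call $\theta$ \emph{good} if $\theta\ge2m$ and $\ell(S_{\theta-2m})=\ell(S_{\theta+2m})$. The other values of $\theta$ have total measure at most $2m+4mH\le6mH$.

The bracket in \eqref{eq:PG} equals $2\int_0^\infty\theta\,\varepsilon_\theta\,d\theta$, where $\varepsilon_\theta$ is the same bracket with $F_\theta$ in place of $U$. Always $\varepsilon_\theta\le1$, and $\varepsilon_\theta\le0$ for $\theta\ge2(n+1)$. We show that $\varepsilon_\theta\le0$ for good $\theta$ as well.

Let $\theta$ be good and let $l=\ell(S_\theta)$. If $\ell(S)<l$, then $S_{\theta+2m}\not\subseteq S$. If $\ell(S)>l$, then $S\not\subseteq S_{\theta-2m}$. In both cases \eqref{eq:exchange} gives $\delta_\theta(S)\ge1$.
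\begin{itemize}
\item \emph{Case I}: $l=0$. A new task at $u$ raises $h_\theta(S)$ by $1$, and only for sets with $\ell(S)\ge1$. So $F_\theta$ does not change, and $\varepsilon_\theta\le0$.
\item \emph{Case II}: $l\ge1$. The set $S_\theta\setminus\{v_l\}$ is closed and has smaller $\nu$. Since $\theta>0$ and $S_\theta$ is a maximizer, $z_{v_l}\ge1$. Serving a task at $v_l$ lowers $h_\theta(S)$ by $1$ for every set with $\ell(S)=l$, and raises it for no set. So the gain of $F_\theta$ at $v_l$ is $1$, and $\varepsilon_\theta\le0$.
\end{itemize}
It follows that $P-G\le2\cdot2(n+1)\cdot6mH$. Since $n+1\le3A$ and $m\le\Delta$, this is at most $72H\Delta A$. \hfill$\square$

\end{document}
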